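# THE PRICE OF NORMALIZATION IN POINTWISE CONDITIONAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A conditional density can be estimated one response value $y$ at a time, by regressing a kernel transform of $Y-y$ on the covariates. With a linear smoother the result integrates to one automatically, whereas with a neural network it need not. We ask whether any regression method can keep this property while learning low-dimensional structure. We consider $\beta$-Hölder conditional densities with $d\ge2$ covariates, and all estimators whose value at $y$ uses only the responses within the usual bandwidth of $y$. Suppose that such an estimator attains the minimax error $n^{-\beta/(2\beta+d+1)}$ and has an error of smaller order on single-index densities. We prove that, in the worst case, its total mass misses one by at least a constant multiple of $n^{-\beta/(2\beta+d+1)}/\log n$. This order, including the logarithm, is attained by an estimator that is rate optimal on both classes. We also determine the sharp order for wider windows, where a second regime appears.

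*Key words and phrases:* Approximate additivity, Conditional density estimation, Minimax lower bound, Normalization, Single-index model.

## 1. Introduction

Let $f(y\mid\mathbf x)$ be the conditional density of a response $Y\in\mathbb R$ given covariates $\mathbf X\in\mathbb R^d$. For a kernel $K$ and a small bandwidth $b$, the function $K_b=K(\cdot/b)/b$ satisfies
$$
\mathbb E\{K_b(Y-y)\mid \mathbf X=\mathbf x\}\approx f(y\mid\mathbf x).
$$
Every regression method therefore yields a conditional density estimator, obtained by running it once for each $y$. Local constant and local linear regression give the estimators of Hyndman et al. (1996) and Fan et al. (1996). Both have the form $\sum_iw_i(\mathbf x)K_b(Y_i-y)$ with $\sum_iw_i(\mathbf x)=1$. They integrate to one, although the fits at different values of $y$ never communicate.

He et al. (2025) proposed using a deep neural network as the regression method. Networks can discover that a response depends on a few unknown features of the covariates, a task at which linear methods are provably poor (Schmidt-Hieber, 2020; Suzuki and Nitanda, 2021). As He et al. (2025, Remark 2) observe, however, nothing then forces the separate fits to integrate to one.

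In this work, we ask whether this loss is avoidable. Could a better regression method learn features and still return a normalized density? If not, how close to one can the total mass be?

We say that an estimator has *window* $b$ if its value at $y$ uses all the covariates but only the responses in $[y-b,y+b]$. Its *mass defect* is the worst-case root mean square of $\int\hat f(y\mid\mathbf X)\,\mathrm dy-1$ over a $\beta$-Hölder class. We test feature learning on the single-index densities $g(y,\boldsymbol\theta^\top\mathbf x)$. Put
$$
b_n=n^{-1/(2\beta+d+1)},\qquad \rho_d=n^{-\beta/(2\beta+d+1)},\qquad \rho_1=n^{-\beta/(2\beta+2)}.
$$
These are the usual bandwidth and the usual minimax errors with $d$ covariates and with one covariate. Our main findings are the following.

1. Exact normalization brings back the curse of dimensionality. If an estimator with window $b\le1/9$ integrates to one, its error on single-index densities is at least of order $(nb)^{-\beta/(2\beta+d)}$. At $b=b_n$ this equals $\rho_d$, so the index structure gives no gain in rate.

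2. Any gain in rate costs almost the whole estimation error in misplaced mass. An estimator with window $O(b_n)$, Hölder error $O(\rho_d)$ and single-index error $o(\rho_d)$ has a mass defect of order at least $\rho_d/\log n$.

3. Among estimators with window $b\in[b_n,(\log n)^{-2}]$ that attain both $\rho_d$ and $\rho_1$, the smallest mass defect has the exact order
$$
\delta_n(b)=\max\left\{\frac{\rho_d}{\log n}\Big(\frac{b_n}{b}\Big)^{\beta/d},\ \ n^{-\beta/(2\beta+d)}(\log n)^{-d/(2\beta+d)}\right\}.\tag{1.1}
$$
For $d\ge3$ this holds up to $b=1/9$.

The lower bounds place no restriction on the architecture, loss or optimizer used at each $y$.

Section 2 formulates the problem. Section 3 constructs an estimator with a small mass defect, and Section 4 analyzes it. Section 5 gives the lower bounds. Related work is reviewed in Section 6, and Section 7 concludes. All proofs are in the Supplementary Material, which follows Section 7.

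## 2. Preliminaries

### 2.1 Notations and Definitions

We observe independent copies $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, of $(\mathbf X,Y)$, where $\mathbf X$ is uniform on $[0,1]^d$, $d\ge2$, and $Y\in[0,1]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2([0,1]^d)$. Fix $\beta>0$ and $\mathcal B>1$, and let $s=\lceil\beta\rceil-1$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,\beta,\mathcal B$ and on constants appearing in the hypotheses.

The Hölder ball $\mathcal H^\beta(D,\mathcal B)$ consists of the functions on $D$ whose partial derivatives of order at most $s$ are bounded by $\mathcal B$, and whose partial derivatives of order $s$ are $(\beta-s)$-Hölder with constant $\mathcal B$.

**Definition 1** (Models). Let $\mathcal H$ be the set of conditional densities in $\mathcal H^\beta([0,1]^{d+1},\mathcal B)$. Let $\mathcal I$ be the set of $f\in\mathcal H$ of the form $f(y\mid\mathbf x)=g(y,\boldsymbol\theta^\top\mathbf x)$, with $\boldsymbol\theta$ a unit vector and $g\in\mathcal H^\beta([0,1]\times\mathbb R,\mathcal B)$.

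The class $\mathcal H$ is the one in Assumption 2 of He et al. (2025).

### 2.2 Estimators Trained Pointwise

Estimators are jointly measurable. They may use external randomness and may take negative values.

**Definition 2** (Window). Let $Y_i^y=Y_i$ if $|Y_i-y|\le b$, and let $Y_i^y$ be a blank symbol otherwise. An estimator $\hat f$ has *window* $b$ if, for every $y$, the function $\hat f(y\mid\cdot)$ depends on the data only through the censored sample $(\mathbf X_i,Y_i^y)_{i\le n}$.

If $K$ is supported on $[-1,1]$, every regression of $K_b(Y_i-y)$ on $\mathbf X_i$ has window $b$. This includes the network estimator (3.5) of He et al. (2025). The definition also permits boundary kernels, several smaller bandwidths, and tuning based on the censored sample. Kernels with unbounded support are discussed in Remark 3.

**Definition 3** (Errors and mass defect). For $\mathcal F\in\{\mathcal H,\mathcal I\}$, define
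$$
\varepsilon_{\mathcal F}^2=\sup_{f\in\mathcal F}\mathbb E_f\int_0^1\|\hat f(y\mid\cdot)-f(y\mid\cdot)\|^2\,\mathrm dy .
$$
The *mass defect* $\Delta$ is given by
$$
\Delta^2=\sup_{f\in\mathcal H}\mathbb E_f\|D\|^2,\qquad D(\mathbf x)=\int_0^1\hat f(y\mid\mathbf x)\,\mathrm dy-1 .
$$

Jensen's inequality gives $\Delta\le\varepsilon_{\mathcal H}$. The question is how much smaller $\Delta$ can be.

**Remark 1.** He et al. (2025) state a squared error of order $n^{-2\beta/(2\beta+d)}\log^4n$ at a fixed $y$. Such a bound cannot hold uniformly in $y$ and $f$, because it would integrate to less than the minimax rate $\rho_d^2$ recalled in their Remark 3. We take $\rho_d$ as the benchmark and do not use their risk bounds.

## 3. Method

In this section and the next, $b_n\le b\le1/9$ and $n$ is large. We first reduce the problem to estimating bin averages. We then estimate those averages by a rule that is nearly additive.

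### 3.1 Reduction to Bin Averages

Partition $[0,1]$ into $m=\lceil1/b\rceil$ intervals $I_j$ of equal length, and put
$$
\sigma^2=\frac mn,\qquad p_j(\mathbf x)=m\int_{I_j}f(y\mid\mathbf x)\,\mathrm dy,\qquad \|g\|_j^2=m\int_{I_j}\|g(y\mid\cdot)\|^2\,\mathrm dy .
$$
Take four disjoint parts of the sample, each of size $n'=\lfloor n/4\rfloor$, and let $\mathbb E^{(\ell)}$ denote the empirical mean over part $\ell$.

Given a finite family of functions on $I_j\times[0,1]^d$ with weights $\lambda(g)$, we select a minimizer of
$$
\|g\|_j^2-2m\,\mathbb E^{(1)}\big\{g(Y\mid\mathbf X)1(Y\in I_j)\big\}+C_1\sigma^2\lambda(g),\tag{3.1}
$$
where $C_1$ is a large constant. We do this twice. The covers below are minimal covers in the supremum norm by functions bounded by $\mathcal B$. A member of a cover $\mathcal G$ has weight $\log(2|\mathcal G|)$.

* The pilot $\hat g_j$ is selected from the union of a $\rho_d$-cover of $\mathcal H$ and a $\rho_1$-cover of $\mathcal I$, both classes being restricted to $I_j\times[0,1]^d$.
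* The ridge fit $G_j$, which does not depend on $y$, is selected from a $\sigma^{2\beta/(2\beta+1)}$-cover of the functions $g(\boldsymbol\theta^\top\mathbf x)$ with $\boldsymbol\theta$ a unit vector and $g\in\mathcal H^\beta(\mathbb R,\mathcal B)$.

Our estimator replaces the bin average of the pilot by an estimate $\hat p_j$ of $p_j$:
$$
\hat f(y\mid\mathbf x)=\hat p_j(\mathbf x)+\hat g_j(y\mid\mathbf x)-m\int_{I_j}\hat g_j(t\mid\mathbf x)\,\mathrm dt,\qquad y\in I_j.\tag{3.2}
$$
Subtracting the bin average is an orthogonal projection, so
$$
\|\hat f-f\|_j\le\|\hat p_j-p_j\|+\|\hat g_j-f\|_j,\qquad D=\frac1m\sum_j\hat p_j-1.\tag{3.3}
$$

### 3.2 Logarithmic Shrinkage

Set
$$
M_n=\min\big\{nb\rho_d^2,\ (n/\log^2n)^{d/(2\beta+d)}\big\},\qquad L=\lceil M_n^{1/d}\rceil,\qquad r=L^{-\beta},\qquad\delta=r/\log n .
$$
Then $\delta_n(b)=M_n^{-\beta/d}/\log n\asymp\delta$. Also put $\Lambda=\lceil(\log n)^{2/\beta}\rceil$ and $\kappa=1/\{(2\beta+d)(2\beta+d+1)\}$.

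Let $\mathcal V_L$ be the space of piecewise polynomials of degree at most $s$ on the partition of $[0,1]^d$ into $L^d$ equal cubes. Let $\Pi$ be the orthogonal projection onto $\mathcal V_L$. Choose an orthonormal basis $\{h_a\}$ of $\mathcal V_\Lambda\ominus\mathcal V_1$, extended by zero outside the unit cube. With $\operatorname{cas}=\cos+\sin$ and $\Gamma=\{0,\dots,L-1\}^d$, the functions
$$
e_{a,\nu}(\mathbf x)=\sum_{k\in\Gamma}\operatorname{cas}(2\pi\nu^\top k/L)\,h_a(L\mathbf x-k),\qquad\nu\in\Gamma,
$$
form an orthonormal basis $\mathfrak B$ of $\mathcal V_{L\Lambda}\ominus\mathcal V_L$. This follows from $\operatorname{cas}(u)\operatorname{cas}(v)=\cos(u-v)+\sin(u+v)$.

Define the empirical coefficients
$$
z_j^{(\ell)}(e)=\mathbb E^{(\ell)}\big[\{m1(Y\in I_j)-1\}e(\mathbf X)\big].
$$
They have mean $\langle p_j-1,e\rangle$, and $\sum_jz_j^{(\ell)}(e)=0$. The linear estimators
$$
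A_j^{(\ell)}=1+\sum_ez_j^{(\ell)}(e)\,e,
$$
with $e$ running over an orthonormal basis of $\mathcal V_L$, have mean $\Pi p_j$ and satisfy $m^{-1}\sum_jA_j^{(\ell)}=1$.

For the finer coefficients, let $\tau=C_2\sigma(\log n)^{1/2}$ with $C_2$ large, let $\gamma=\kappa/4$, and define
$$
\Omega(z)=z\,\omega(|z|),\qquad\omega(t)=\min\Big\{1,\frac{\log_+\{t/(2\tau)\}}{\gamma\log n}\Big\},\qquad S_j=\sum_{e\in\mathfrak B}\Omega\{z_j^{(1)}(e)\}\,e .
$$
The weight $\omega$ rises from zero to one slowly, over a polynomial range of magnitudes. This is the source of the factor $1/\log n$ in the mass defect.

Finally, we keep the ridge fit only when it agrees with the nearly additive fit:
$$
T_j=\big\langle A_j^{(2)}+S_j-G_j,\ A_j^{(3)}+S_j-G_j\big\rangle,\qquad
\hat p_j=\begin{cases}G_j,&T_j\le\delta^2,\\ A_j^{(4)}+S_j,&T_j>\delta^2.\end{cases}\tag{3.4}
$$
Every statistic indexed by $j$ uses only the responses in $I_j$. Hence (3.2) has window $b$.

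## 4. Convergence Analysis

### 4.1 Pilot Error

The tuning parameters satisfy
$$
\sigma^2L^d\lesssim\rho_d^2,\qquad r\lesssim\rho_d,\qquad L^d/n\lesssim\delta^2,\qquad\sigma^2L^{d-1}\lesssim n^{-\kappa}r^2.\tag{4.1}
$$
The first and third relations follow from the two terms defining $M_n$, and the second follows from $M_n\gtrsim b_n^{-d}$. For the last, multiply $L^{2\beta+d-1}\lesssim n^{1-1/(2\beta+d)}$ by $\sigma^2\lesssim n^{-1+1/(2\beta+d+1)}$.

**Lemma 1.** *For each $j$ and $f\in\mathcal H$, the following hold with probability at least $1-2n^{-5}$. First, $\|\hat g_j-f\|_j\lesssim\rho_d$. Second, if $f\in\mathcal I$, then*
$$
\|\hat g_j-f\|_j\lesssim\rho_1,\qquad\|G_j-p_j\|\lesssim\min\{\rho_1,\ n^{-\kappa\beta/(2\beta+1)}r\}.
$$

This is a standard model selection bound, in the manner of Barron et al. (1999). We prove it in Supplementary Material S1.

### 4.2 Shrinkage Error

The next lemma shows that $\Omega$ denoises like a thresholding rule while almost preserving zero sums.

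**Lemma 2.** *(i) If $|z-\eta|\le\tau$, then $|\Omega(z)|\le2|\eta|$ and $|\Omega(z)-\eta|\le3\min(|\eta|,\tau n^\gamma)$.*

*(ii) If $\sum_{j=1}^mz_j=0$ and $|z_j-\eta_j|\le\tau$ for all $j$, then*
$$
\Big|\frac1m\sum_j\Omega(z_j)\Big|\le\frac5{\gamma\log n}\Big(\frac1m\sum_j\eta_j^2\Big)^{1/2}.
$$

Ridge functions are sparse in the basis $\mathfrak B$, whatever their direction. Shrinkage therefore loses little of them.

**Lemma 3.** *If $p(\mathbf x)=g(\boldsymbol\theta^\top\mathbf x)$ with $\boldsymbol\theta$ a unit vector and $g\in\mathcal H^\beta(\mathbb R,\mathcal B)$, then*
$$
\sum_{e\in\mathfrak B}\min\{\langle p,e\rangle^2,\tau^2n^{2\gamma}\}\lesssim\delta^2/\log^2n .
$$

Lemmas 2 and 3 are proved in S2 and S3.

### 4.3 Overall Error Bounds

**Theorem 1.** *Uniformly in $b\in[b_n,1/9]$, the estimator defined by (3.2) and (3.4) has window $b$ and satisfies*
$$
\varepsilon_{\mathcal H}\lesssim\rho_d,\qquad\varepsilon_{\mathcal I}\lesssim\rho_1,\qquad\Delta\lesssim\delta_n(b).
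$$

The proof is given in S4.

## 5. Lower Bounds

Now let $\hat f$ be any estimator with window $b\le1/9$ and with finite $\varepsilon_{\mathcal I}$ and $\Delta$. We show that a small mass defect makes its mean nearly additive in the underlying density. Accuracy on plane waves then transfers to a much larger family of perturbations, on which the information inequality rules it out.

### 5.1 An Additivity View of Normalization

Let $J_1,J_2,J_3$ be the consecutive thirds of $[0,1]$. Fix a $C^\infty$ function $0\le\psi\le1$, supported in $[1/9,2/9]$, with $\mu=\int\psi>0$. Put $\psi_\ell(y)=\psi\{y-(\ell-1)/3\}$.

In this section $L$ is a power of two to be chosen, $M=L^d$, and $r=c_0L^{-\beta}$. Let $\mathcal U$ be the set of real trigonometric polynomials $u$ on $[0,1]^d$ with frequencies in $\{-L,\dots,L\}^d$ and $\|u\|_\infty\le r$. Consider the conditional densities
$$
f(y\mid\mathbf x)=1+\sum_{\ell=1}^3\psi_\ell(y)u_\ell(\mathbf x),\qquad u_\ell\in2\,\mathcal U,\quad u_1+u_2+u_3=0.\tag{5.1}
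$$
Bernstein's inequality for trigonometric polynomials bounds the derivatives of $u_\ell$ of order $k$ by $2r(2\pi L)^k$. We may therefore fix $c_0=c_0(d,\beta,\mathcal B)$ so small that every density (5.1) lies in $\mathcal H$ and takes values in $[1/2,3/2]$. We may also ensure that the triple $(u,-u,0)$ gives a member of $\mathcal I$ whenever $u\in\mathcal U$ is a plane wave $a\cos(2\pi\nu^\top\mathbf x+\alpha)$.

Write $\mathbb E_{(u_1,u_2,u_3)}$ for expectation under (5.1), and $\mathbb E_0$ when $f\equiv1$. These laws have bounded likelihood ratios with respect to the law under $f\equiv1\in\mathcal I$, so all expectations below exist.

For $y\in J_\ell$, the other two bumps vanish on $[y-b,y+b]$. The law of the censored sample at $y$ thus depends on $u_\ell$ alone, and so does
$$
\Phi_\ell(u_\ell)=\mathbb E_{(u_1,u_2,u_3)}\int_{J_\ell}\hat f(y\mid\cdot)\,\mathrm dy-\mathbb E_0\int_{J_\ell}\hat f(y\mid\cdot)\,\mathrm dy .
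$$
Summing over $\ell$ gives
$$
\Phi_1(u_1)+\Phi_2(u_2)+\Phi_3(u_3)=\mathbb E_{(u_1,u_2,u_3)}D-\mathbb E_0D.\tag{5.2}
$$
Put $\Phi=\Phi_1$ and $Q(u)=\langle\Phi(u),u\rangle$.

**Lemma 4.** *(i) If $u,v,u+v\in\mathcal U$, then $\|\Phi(u+v)-\Phi(u)-\Phi(v)\|\le4\Delta$.*

*(ii) If also $u-v\in\mathcal U$, then $|Q(u+v)+Q(u-v)-2Q(u)-2Q(v)|\le8r\Delta$.*

*(iii) If $u\in\mathcal U$ is a plane wave, then $\|\Phi(u)-\mu u\|\le2\varepsilon_{\mathcal I}$.*

The proof is given in S5.

### 5.2 From Plane Waves to Independent Coefficients

We next connect a random plane wave to a perturbation with $M$ independent coefficients. The connection has $\log_2M$ steps and stays inside $\mathcal U$. Both properties are needed for the sharp logarithm.

Regard $\Gamma=\{0,\dots,L-1\}^d$ as the group $(\mathbb Z/L\mathbb Z)^d$. For $k\in\Gamma$, define the shifted Fejér kernel
$$
V_k(\mathbf x)=\frac1M\sum_{\nu\in\mathbb Z^d}w_\nu e^{2\pi\mathrm i\nu^\top(\mathbf x-k/L)},\qquad w_\nu=\prod_{a=1}^d(1-|\nu_a|/L)_+ .
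$$
Then $V_k\ge0$, $\sum_kV_k=1$ and $\int V_k=1/M$. For a complex array $c$ with $\max_k|c_k|\le1$, it follows that
$$
u_c=r\sum_{k\in\Gamma}\operatorname{Re}(c_k)V_k\in\mathcal U .
$$

Let $T=\log_2M$. Choose subgroups $\Gamma=H_0\supset H_1\supset\dots\supset H_T=\{0\}$, each of index two in the preceding one. Let $\chi$ be a uniformly random character of $\Gamma$. Independently, let $\phi_t$ be constant on the cosets of $H_t$, with independent values that are uniform on the unit circle. Set
$$
q_t=\mathbb E\,Q(u_{\chi\phi_t}),\qquad t=0,\dots,T .
$$

**Lemma 5.** *With $c_1=\mu(2/3)^d/2$,*
$$
q_0\ge c_1r^2-2^dr(2\varepsilon_{\mathcal I}+4\Delta),\qquad|q_{t+1}-q_t|\le8r\Delta\quad(0\le t<T).
$$

**Lemma 6.** *Let $N=2+n\min\{b\varepsilon_{\mathcal H}^2,\ \Delta^2+b\varepsilon_{\mathcal I}^2\}$. Then $q_T\le r^2(7N/M)^{1/2}$.*

The proofs are given in S6 and S7. The number $N$ limits how many independent coefficients the estimator can track.

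### 5.3 The Trade-off between Adaptation and Normalization

Taking $M$ to be a large multiple of $N$ yields the main inequality.

**Theorem 2.** *There is a constant $c=c(d,\beta,\mathcal B)>0$ such that, for every $n$ and every estimator with window $b\le1/9$ and finite $\varepsilon_{\mathcal I}$ and $\Delta$,*
$$
\varepsilon_{\mathcal I}+\Delta\log N\ge cN^{-\beta/d},\qquad N=2+n\min\{b\varepsilon_{\mathcal H}^2,\ \Delta^2+b\varepsilon_{\mathcal I}^2\}.
$$

**Corollary 1** (Exact normalization). *Let $1/n\le b\le1/9$. Every estimator with window $b$ and $\Delta=0$ satisfies*
$$
\varepsilon_{\mathcal I}\gtrsim(nb)^{-\beta/(2\beta+d)}.
$$
*If $b\ge b_n$, some such estimator has $\varepsilon_{\mathcal I}\lesssim(nb)^{-\beta/(2\beta+d)}+\rho_1$.*

**Corollary 2** (The cost of any improvement). *If a sequence of estimators has window $O(b_n)$, $\varepsilon_{\mathcal H}=O(\rho_d)$ and $\varepsilon_{\mathcal I}=o(\rho_d)$, then for large $n$,*
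$$
\rho_d/\log n\lesssim\Delta\lesssim\rho_d .
$$

**Corollary 3** (The optimal mass defect). *Fix a sufficiently large constant $C_0$. Let $\Delta_n^*(b)$ be the infimum of $\Delta$ over estimators with window $b$, $\varepsilon_{\mathcal H}\le C_0\rho_d$ and $\varepsilon_{\mathcal I}\le C_0\rho_1$. Then, for large $n$,*
$$
\Delta_n^*(b)\asymp\delta_n(b)
$$
*uniformly in $b\in[b_n,(\log n)^{-2}]$. If $d\ge3$, this holds uniformly in $b\in[b_n,1/9]$.*

These results are proved in S8. The first term of (1.1) is the bias of coefficients that must be treated nonlinearly. A wider window allows more coefficients to be treated linearly, until their sampling noise matches that bias. Beyond this point, given by the second term, widening the window within the stated range no longer helps.

**Remark 2.** The proof of Theorem 2 uses $\varepsilon_{\mathcal I}$ only on the densities $1+\{\psi_1(y)-\psi_2(y)\}a\cos(2\pi\nu^\top\mathbf x+\alpha)$, whose profile in $y$ is fixed and smooth. The theorem therefore also constrains methods that keep one bandwidth and adapt only in $\mathbf x$.

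Moreover, if we take $N=2+nb\varepsilon_{\mathcal H}^2$, then $\Delta$ can be replaced by $\sup_{f\in\mathcal H}\|\mathbb E_fD\|_{L_1}$. In that case $\Delta$ enters only through (5.2), tested against functions bounded by $r$. The defect in Corollary 2 is thus a bias, and averaging independent fits does not remove it.

**Remark 3.** Suppose that $|K(u)|\lesssim e^{-|u|}$, as for the Gaussian kernel, and that $b\ge1/n$. Suppose also that the regression method is Lipschitz from the response vector to $L_2$, with a constant polynomial in $n$. Truncating $K$ at $|u|=C\log n$, for a large $C$, changes the estimator by $O(1/n)$. Theorem 2 applies to the truncated estimator, which has window $Cb\log n$. At bandwidth $b\asymp b_n$, the lower bound of Corollary 2 becomes $\rho_d(\log n)^{-1-\beta/d}$, provided that $\varepsilon_{\mathcal I}=o\{\rho_d(\log n)^{-\beta/d}\}$. We make no claim for unstable methods with kernels of unbounded support.

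## 6. Related Work

### 6.1 Conditional Density Estimation and Normalization

Rates and adaptive estimators for unrestricted procedures are given by Efromovich (2007) and Sart (2017), the latter including single-index models under Hellinger loss. Izbicki and Lee (2017) regress basis functions of $Y$ on $\mathbf X$. Reisach et al. (2025) and He et al. (2025, Section 5) fit a single regression in $(\mathbf x,y)$. These global procedures are not subject to our lower bounds.

Gajek (1986) and Glad et al. (2003) show how to correct a density estimate afterwards without increasing its $L_2$ error. Such corrections use the whole fitted curve. Our results show that an adaptive estimator needs some exchange of information between distant responses in order to be normalized, and they measure the defect that remains without it.

### 6.2 Lower Bounds for Restricted Estimators

The closest statistical results are the lower bounds for linear estimators of Donoho and Johnstone (1998), Hayakawa and Suzuki (2020) and Suzuki and Nitanda (2021), and the bound for wavelet series estimators of Schmidt-Hieber (2020). They assume a particular form for the estimator. Corollary 1 derives dependence on the ambient dimension from locality and normalization alone, and Theorem 2 quantifies it when normalization is approximate. The use of the information inequality to obtain trade-offs follows Low (1995) and Derumigny and Schmidt-Hieber (2023).

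### 6.3 Additive and Nearly Additive Maps

Deducing additivity from a sum constraint on three sets is the classical argument for linear opinion pools (Aczél and Wagner, 1980; McConway, 1981). Lemma 4(i) is a statistical version of it.

Logarithmic departures of nearly additive maps from linearity, and doubling arguments that bound them, come from Banach space theory (Enflo et al., 1975; Kalton, 1978; Kalton and Peck, 1979). The function $\Omega$ and Lemma 2(ii) are modeled on the Kalton–Peck map $x\mapsto(x_i\log(|x_i|/\|x\|))_i$. The subgroup chain in Section 5.2 follows the pattern of the fast Fourier transform. We know of no earlier use of these ideas to determine the normalization error of an estimator.

## 7. Conclusion and Discussion

A conditional density estimator trained pointwise at the usual bandwidth cannot both integrate to one and gain from an unknown index. If it is rate optimal on the Hölder and single-index classes, its mass defect can be smaller than its Hölder error by a factor $\log n$, and by no more. The obstruction concerns structure that must be learned from the responses. A low-dimensional support of the covariates can already be exploited by linear smoothers (Bickel and Li, 2007).

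The lower bounds extend to any larger model that contains the uniform design, and they cover nonnegative estimators. The matching construction serves to establish sharpness. It uses the known design and smoothness, searches over large covers, and may take negative values. We do not know whether (1.1) can be attained by a nonnegative estimator or under an unknown design.

## Supplementary Material

### S1. Proof of Lemma 1

The weights in (3.1) satisfy $\sum_ge^{-\lambda(g)}\le1$. Let $R(g)$ be (3.1) without its penalty, so that $\mathbb ER(g)=\|g-f\|_j^2-\|f\|_j^2$. Fix a candidate $g_0$. The random summands of $R(g)-R(g_0)$ are bounded by $4m\mathcal B$ and have second moment at most $4m\mathcal B\|g-g_0\|_j^2$.

Apply Bernstein's inequality at level $\lambda(g)+5\log n$ and take a union bound. For $C_1$ large, with probability at least $1-n^{-5}$, all candidates satisfy
$$
R(g)-R(g_0)\ge\|g-f\|_j^2-\|g_0-f\|_j^2-\tfrac14\|g-g_0\|_j^2-C_1\sigma^2\{\lambda(g)+5\log n\}.
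$$
Since $\|g-g_0\|_j^2\le2\|g-f\|_j^2+2\|g_0-f\|_j^2$, the selected function $\hat g$ obeys
$$
\|\hat g-f\|_j^2\le3\|g_0-f\|_j^2+2C_1\sigma^2\{\lambda(g_0)+5\log n\}.\tag{S.1}
$$
If no candidate depends on $y$, then $\mathbb ER(g)=\|g-p_j\|^2-\|p_j\|^2$. In that case (S.1) also holds with $p_j$ in place of $f$.

We use the entropy bound of Kolmogorov and Tikhomirov (1961). On a box in $\mathbb R^k$ with volume $v$ and sides $\gtrsim\epsilon^{1/\beta}$, a Hölder ball has supremum-norm entropy
$$
\lesssim v\epsilon^{-k/\beta}+\log(1/\epsilon).
$$
Indeed, one rounds the derivatives of order $i$ to precision $\epsilon^{1-i/\beta}$ on a grid of mesh $\epsilon^{1/\beta}$. The rounded values at one grid point leave boundedly many choices at the next. Discretizing $\boldsymbol\theta$ adds $O\{\log(1/\epsilon)\}$.

Since $1/m\ge b_n/2\ge\rho_1^{1/\beta}/2$, this bound applies to all three covers. Up to constants, their log-cardinalities are at most
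$$
m^{-1}\rho_d^{-(d+1)/\beta}=\rho_d^2/\sigma^2,\qquad m^{-1}\rho_1^{-2/\beta}=\rho_1^2/\sigma^2,\qquad\sigma^{-2/(2\beta+1)}.
$$
Each of these grows polynomially in $n$ and so absorbs the logarithmic terms. Now (S.1) gives both bounds for $\hat g_j$.

If $f\in\mathcal I$, then $p_j$ is a ridge function with profile in $\mathcal H^\beta(\mathbb R,\mathcal B)$, so $\|G_j-p_j\|\lesssim\sigma^{2\beta/(2\beta+1)}$. This is $O(\rho_1)$ because $\sigma^2\lesssim(nb_n)^{-1}\le n^{-(2\beta+1)/(2\beta+2)}$. It is also $O(n^{-\kappa\beta/(2\beta+1)}r)$, because (4.1) and $d\ge2$ give $\sigma^2L^{2\beta+1}\lesssim n^{-\kappa}$. ∎

### S2. Proof of Lemma 2

(i) If $\Omega(z)\neq0$, then $|z|>2\tau$ and hence $|\eta|\ge|z|/2$. Thus $|\Omega(z)|\le2|\eta|$ and $|\Omega(z)-\eta|\le3|\eta|$ in all cases. Also $|\Omega(z)-z|\le2\tau n^\gamma$, which gives $|\Omega(z)-\eta|\le3\tau n^\gamma$.

(ii) Let $\bar\eta=(m^{-1}\sum_j\eta_j^2)^{1/2}$. First suppose that $\bar\eta\ge\tau$, so that $m^{-1}\sum_jz_j^2\le4\bar\eta^2$. The function $\omega$ is Lipschitz in $\log t$ with constant $1/(\gamma\log n)$. Using $\sum_jz_j=0$ and $t|\log t|\le1+t^2$, we obtain
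$$
\Big|\frac1m\sum_j\Omega(z_j)\Big|
=\Big|\frac1m\sum_jz_j\{\omega(|z_j|)-\omega(\bar\eta)\}\Big|
\le\frac{\bar\eta}{\gamma\log n}\cdot\frac1m\sum_j\Big(1+\frac{z_j^2}{\bar\eta^2}\Big)\le\frac{5\bar\eta}{\gamma\log n}.
$$
Now suppose that $\bar\eta<\tau$. Since $\log t\le t$,
$$
|\Omega(z_j)|\le\frac{z_j^2\,1(|z_j|>2\tau)}{2\tau\gamma\log n}\le\frac{2\eta_j^2}{\tau\gamma\log n}.
$$
The average of the right side is at most $2\bar\eta/(\gamma\log n)$. ∎

### S3. Proof of Lemma 3

Only the values of $g$ on $[-\sqrt d,\sqrt d]$ matter. After multiplying by a fixed smooth cutoff and periodizing, we may assume that $g$ has period $4\sqrt d$ and Hölder norm $O(1)$.

Let $g_0$ be its de la Vallée Poussin mean of order $L\Lambda$. This is a trigonometric polynomial with $O(L\Lambda)$ terms. It has Hölder norm $O(1)$, being the convolution of $g$ with a kernel of bounded $L_1$ norm. By Jackson's theorem, $\|g-g_0\|_\infty\lesssim(L\Lambda)^{-\beta}$ (DeVore and Lorentz, 1993).

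Put $p_0(\mathbf x)=g_0(\boldsymbol\theta^\top\mathbf x)$. Then
$$
\langle p_0,e_{a,\nu}\rangle=L^{-d}\sum_{k\in\Gamma}\operatorname{cas}(2\pi\nu^\top k/L)\,F_a(\boldsymbol\theta^\top k/L),\qquad F_a(t)=\int h_a(\mathbf z)\,g_0(t+\boldsymbol\theta^\top\mathbf z/L)\,\mathrm d\mathbf z .
$$
The function $h_a$ has unit norm and is orthogonal to polynomials of degree at most $s$. Taylor's formula therefore gives $\|F_a\|_\infty\lesssim r$. Moreover, $F_a$ is a trigonometric polynomial with $O(L\Lambda)$ terms. By Parseval's identity and the Cauchy–Schwarz inequality, its Fourier coefficients have absolute sum $O\{r(L\Lambda)^{1/2}\}$.

A geometric sum satisfies $|L^{-1}\sum_{k=0}^{L-1}e^{2\pi\mathrm itk}|\le\min[1,\{2L\operatorname{dist}(t,\mathbb Z)\}^{-1}]$. Hence, for every $\boldsymbol\alpha\in\mathbb R^d$,
$$
\sum_{\nu\in\Gamma}\Big|L^{-d}\sum_{k\in\Gamma}\operatorname{cas}(2\pi\nu^\top k/L)\,e^{\mathrm i\boldsymbol\alpha^\top k}\Big|\lesssim(\log L)^d .
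$$
There are $O(\Lambda^d)$ values of $a$, so
$$
\sum_{e\in\mathfrak B}|\langle p_0,e\rangle|\lesssim rL^{1/2}\Lambda^{d+1/2}(\log L)^d .
$$
Now use $\min\{(u+v)^2,t^2\}\le2t|u|+2v^2$ with $t=\tau n^\gamma$, together with Bessel's inequality for $p-p_0$. The sum in the lemma is
$$
\lesssim\tau n^\gamma rL^{1/2}\Lambda^{d+1/2}(\log L)^d+(L\Lambda)^{-2\beta}.
$$
By (4.1), $\sigma L^{1/2}\lesssim n^{-\kappa/2}r$. The first term is thus at most $r^2n^{-\kappa/4}$ times a power of $\log n$. The second is at most $r^2/\log^4n=\delta^2/\log^2n$. ∎

### S4. Proof of Theorem 1

*A high-probability event.* A unit vector $e\in\mathcal V_{L\Lambda}$ satisfies $\|e\|_\infty\lesssim(L\Lambda)^{d/2}$. The summands of $z_j^{(\ell)}(e)$ are bounded by $m\|e\|_\infty$ and have second moment $O(m)$. By (4.1), $\sigma(L\Lambda)^{d/2}(\log n)^{1/2}\to0$. For $C_2$ large, Bernstein's inequality therefore gives
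$$
\mathbb P\big\{|z_j^{(\ell)}(e)-\langle p_j-1,e\rangle|>\tau\big\}\le n^{-5}.\tag{S.2}
$$

Write $\xi_j^{(\ell)}=A_j^{(\ell)}-\Pi p_j\in\mathcal V_L$ and $v_j=\Pi p_j+S_j-G_j$. The function $v_j$ depends only on part 1 of the sample. Let $\mathcal E$ be the event on which, for all $j$, the conclusions of Lemma 1 hold and
$$
\begin{gathered}
|z_j^{(1)}(e)-\langle p_j,e\rangle|\le\tau\quad(e\in\mathfrak B),\qquad|\langle\xi_j^{(\ell)},v_j\rangle|\le\tau\|v_j\|\quad(\ell=2,3),\\
\|\xi_j^{(2)}\|\le\tau(\dim\mathcal V_L)^{1/2},\qquad|\langle\xi_j^{(2)},\xi_j^{(3)}\rangle|\le\tau\|\xi_j^{(2)}\| .
\end{gathered}
$$
This event depends only on parts 1–3. We apply (S.2), conditioning on the other parts when the direction is random. The number of inequalities involved is $O\{m(L\Lambda)^d\}=O(n)$, so $\mathbb P(\mathcal E^c)\lesssim n^{-4}$.

Deterministically, $\|A_j^{(\ell)}\|+\|S_j\|\lesssim m(L\Lambda)^{d/2}\lesssim n$, while $\hat g_j$ and $G_j$ are bounded. Thus $\mathcal E^c$ contributes $O(n^{-2})$ to each squared error and to the squared defect.

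*The test.* We have $T_j=\langle v_j+\xi_j^{(2)},v_j+\xi_j^{(3)}\rangle$. Since $d/2\le d-1$, (4.1) gives $\tau^2L^{d/2}=o(\delta^2)$. On $\mathcal E$, therefore,
$$
\big|T_j-\|v_j\|^2\big|\le2\tau\|v_j\|+O(\tau^2L^{d/2})\le\tfrac12\|v_j\|^2+o(\delta^2).\tag{S.3}
$$
Let $\mathcal J=\{j:T_j\le\delta^2\}$. On $\mathcal E$, we have $\|v_j\|\le2\delta$ for $j\in\mathcal J$.

*Error on $\mathcal H$.* Taylor's formula gives $\|p_j-\Pi p_j\|\lesssim r$. On $\mathcal E$, Lemma 2(i) then gives $\|S_j\|\lesssim r$. For $j\in\mathcal J$,
$$
\|\hat p_j-p_j\|\le\|v_j\|+\|S_j\|+\|p_j-\Pi p_j\|\lesssim r .
$$
For $j\notin\mathcal J$, we have $\|\hat p_j-p_j\|\lesssim\|\xi_j^{(4)}\|+r$, and $\mathbb E\|\xi_j^{(4)}\|^2\lesssim\sigma^2L^d$. The integrated squared error equals $m^{-1}\sum_j\|\hat f-f\|_j^2$. Hence (3.3), (4.1) and Lemma 1 give $\varepsilon_{\mathcal H}\lesssim\rho_d$.

*Error on $\mathcal I$.* The distance from $p_j$ to $\mathcal V_{L\Lambda}$ is $O\{(L\Lambda)^{-\beta}\}=O(\delta/\log n)$. For $f\in\mathcal I$, Lemmas 2(i) and 3 show that $\|S_j-(p_j-\Pi p_j)\|\lesssim\delta/\log n$ on $\mathcal E$. With Lemma 1, this gives $\|v_j\|=o(\delta)$ uniformly in $j$ and $f$.

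By (S.3), every $j$ belongs to $\mathcal J$ when $n$ is large. Thus $\hat p_j=G_j$ on $\mathcal E$, and (3.3) and Lemma 1 give $\varepsilon_{\mathcal I}\lesssim\rho_1$.

*Mass defect.* We have $G_j=A_j^{(4)}+S_j-v_j-\xi_j^{(4)}$ and $m^{-1}\sum_jA_j^{(4)}=1$. Consequently,
$$
D=\frac1m\sum_jS_j-\frac1m\sum_{j\in\mathcal J}v_j-\frac1m\sum_{j\in\mathcal J}\xi_j^{(4)}.
$$
On $\mathcal E$, Lemma 2(ii) applies to each coordinate of the first term and gives
$$
\Big\|\frac1m\sum_jS_j\Big\|^2\le\frac{25}{\gamma^2\log^2n}\cdot\frac1m\sum_j\|p_j-\Pi p_j\|^2\lesssim\delta^2 .
$$
The second term has norm at most $2\delta$ on $\mathcal E$.

For the third term, condition on parts 1–3, which fixes $\mathcal J$. Its coefficient on a unit vector $e\in\mathcal V_L$ is the centered empirical mean, over part 4, of
$$
\Big\{1\Big(Y\in\bigcup_{j\in\mathcal J}I_j\Big)-|\mathcal J|/m\Big\}e(\mathbf X).
$$
The factor in braces lies in $[-1,1]$, so the coefficient has variance at most $1/n'$. The expected squared norm of the third term is therefore $O(L^d/n)=O(\delta^2)$. Hence $\Delta\lesssim\delta\asymp\delta_n(b)$. ∎

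### S5. Proof of Lemma 4

By (5.2) and $\Phi_\ell(0)=0$,
$$
\Phi(u+v)-\Phi(u)-\Phi(v)=\mathbb E_{(u+v,-u,-v)}D-\mathbb E_{(u,-u,0)}D-\mathbb E_{(v,0,-v)}D+\mathbb E_0D .
$$
Each term on the right has norm at most $\Delta$, which proves (i).

Apply (i) to the pairs $(u,v)$ and $(u-v,v)$. This gives $\Phi(u\pm v)=\Phi(u)\pm\Phi(v)+e_\pm$ with $\|e_\pm\|\le4\Delta$. The expression in (ii) equals $\langle e_+,u+v\rangle+\langle e_-,u-v\rangle$, which proves (ii).

For (iii), let $f\in\mathcal I$ correspond to $(u,-u,0)$. Then
$$
\Phi(u)-\mu u=\mathbb E_f\int_{J_1}(\hat f-f)\,\mathrm dy-\mathbb E_0\int_{J_1}(\hat f-1)\,\mathrm dy,
$$
and each term has norm at most $\varepsilon_{\mathcal I}$. ∎

### S6. Proof of Lemma 5

*The initial value.* For $t=0$, the array is $c_k=e^{\mathrm i\alpha}e^{2\pi\mathrm ij^\top k/L}$, with $\alpha\in[0,2\pi)$ and $j\in\Gamma$ uniform and independent. Summing over $k$ gives
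$$
u_c(\mathbf x)=r\sum_{\nu\equiv j\ (\mathrm{mod}\ L)}w_\nu\cos(2\pi\nu^\top\mathbf x+\alpha).
$$
At most $2^d$ of these weights are nonzero, and they sum to one. All partial sums thus lie in $\mathcal U$. Lemma 4(i) and (iii) give
$$
\|\Phi(u_c)-\mu u_c\|\le2^d(2\varepsilon_{\mathcal I}+4\Delta).
$$
Also $\mathbb E(\operatorname{Re}c_k\operatorname{Re}c_{k'})=1(k=k')/2$. Therefore
$$
\mathbb E\|u_c\|^2=\frac{r^2}2\sum_k\|V_k\|^2=\frac{r^2}{2M}\sum_\nu w_\nu^2=\frac{r^2}2\Big(\frac{2L^2+1}{3L^2}\Big)^d\ge\frac{r^2}2\Big(\frac23\Big)^d .
$$
Since $\|u_c\|\le r$, the bound on $q_0$ follows.

*One step of the chain.* Choose a character $\zeta$ that is trivial on $H_{t+1}$ but not on $H_t$. Fix a representative of each coset of $H_t$, and let $k_0(k)$ be the representative of $k+H_t$. Define
$$
R(k)=\zeta\{k-k_0(k)\}\in\{-1,1\},\qquad P_\pm=(1\pm R)/2 .
$$
Each coset of $H_t$ splits into two cosets of $H_{t+1}$. The function $R$ equals $1$ on one of them and $-1$ on the other. Put
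$$
\bar q=\mathbb E\,Q(u_{\chi\phi_tP_+})+\mathbb E\,Q(u_{\chi\phi_tP_-}).
$$

The sum of the arrays $\chi\phi_tP_+$ and $\chi\phi_tP_-$ is $\chi\phi_t$. Their difference is
$$
\chi\phi_tR=(\chi\zeta)\,\big(\phi_t\,\overline{\zeta\circ k_0}\big).
$$
This has the same law as $\chi\phi_t$, because $\zeta$ is a character and $\zeta\circ k_0$ is unimodular and constant on cosets of $H_t$. All these arrays are bounded by one in modulus. Taking expectations in Lemma 4(ii) gives $|q_t-\bar q|\le4r\Delta$.

Next let $\phi_t'$ be an independent copy of $\phi_t$. Both $\chi\phi_tP_++\chi\phi_t'P_-$ and $\chi\phi_tP_+-\chi\phi_t'P_-$ have the law of $\chi\phi_{t+1}$. The two summands have the same marginal laws as before. Lemma 4(ii) now gives $|q_{t+1}-\bar q|\le4r\Delta$. ∎

### S7. Proof of Lemma 6

Since $0\le V_k\le1$, we have $\|V_k\|^2\le1/M$. By the Cauchy–Schwarz inequality, every $h\in L_2$ satisfies
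$$
\sum_k\langle h,V_k\rangle^2\le\sum_k\Big(\int V_k\Big)\Big(\int h^2V_k\Big)=\|h\|^2/M.\tag{S.4}
$$

For $u\in\mathcal U$, let $\partial_k\Phi_\ell(u)$ be the derivative of $\Phi_\ell(u+tV_k)$ at $t=0$. The likelihood ratios involved are polynomials in $t$ with bounded coefficients. Thus the derivative exists and commutes with the integrals below.

At the end of the chain, the perturbation is $u=r\sum_k\cos(\alpha_k)V_k$ with independent uniform angles $\alpha_k$. Integration by parts gives $\mathbb E\{\cos\alpha\,F(\cos\alpha)\}=\mathbb E\{\sin^2\alpha\,F'(\cos\alpha)\}$ for smooth $F$. Applying this to each angle yields
$$
q_T=r^2\,\mathbb E\sum_k\sin^2(\alpha_k)\langle\partial_k\Phi_1(u),V_k\rangle\le r^2\sup_{u\in\mathcal U}W_1(u),\tag{S.5}
$$
where $W_\ell(u)=\sum_k|\langle\partial_k\Phi_\ell(u),V_k\rangle|$. We bound $W_1(u)$ in two ways.

*Using the censored sample.* Fix $y\in J_\ell$ and a density $f$ of the form (5.1) with $u_\ell=u$. Consider the Fisher information at $t=0$ of one censored observation along the path $u+tV_k$.

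The window has length at most $2b$ and $f\ge1/2$, so uncensored responses contribute at most $4b/M$. Given $\mathbf X=\mathbf x$, the blank symbol has probability at least $1-3b\ge2/3$. The derivative of this probability is at most $2bV_k(\mathbf x)$ in absolute value, so the blank contributes at most $6b^2/M\le b/M$. The whole censored sample therefore has information at most $5nb/M$.

Write $h_y=\hat f(y\mid\cdot)-f(y\mid\cdot)$. The score has mean zero, so the Cauchy–Schwarz inequality gives
$$
\Big|\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\mathbb E\langle\hat f(y\mid\cdot),V_k\rangle\Big|\le(5nb/M)^{1/2}\big(\mathbb E_f\langle h_y,V_k\rangle^2\big)^{1/2}.
$$
By (S.4) and the Cauchy–Schwarz inequality, $\sum_k(\mathbb E_f\langle h_y,V_k\rangle^2)^{1/2}\le(\mathbb E_f\|h_y\|^2)^{1/2}$. Sum over $k$ and integrate over $y\in J_\ell$ to obtain
$$
W_1(u)\le(5nb/M)^{1/2}\varepsilon_{\mathcal H},\qquad W_3(0)\le(5nb/M)^{1/2}\varepsilon_{\mathcal I}.\tag{S.6}
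$$
For the second bound we took $f\equiv1$.

*Using the total mass.* Differentiate (5.2) along the path $(u+tV_k,-u,-tV_k)$. This gives
$$
\partial_k\Phi_1(u)-\partial_k\Phi_3(0)=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\mathbb E_{(u+tV_k,-u,-tV_k)}D .
$$
Along this path, the full sample has Fisher information at most $2n\|V_k\|^2\int(\psi_1-\psi_3)^2\le2n/M$. The preceding argument, with $D$ in place of $h_y$, shows that
$$
W_1(u)\le(2n/M)^{1/2}\Delta+W_3(0)\le\{7n(\Delta^2+b\varepsilon_{\mathcal I}^2)/M\}^{1/2}.\tag{S.7}
$$
Combining (S.5)–(S.7) proves the lemma. ∎

### S8. Proofs of Theorem 2 and Corollaries 1–3

*Theorem 2.* Let $C=28/c_1^2$, and choose the power of two $L$ so that $CN\le M\le2^dCN$. Lemma 6 gives $q_T\le c_1r^2/2$. Lemma 5 then gives
$$
c_1r/2\le2^d(2\varepsilon_{\mathcal I}+4\Delta)+8\Delta\log_2M .
$$
Here $r\asymp N^{-\beta/d}$, and $\log_2M\lesssim\log N$ because $N\ge2$. ∎

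*Corollary 1.* We may assume that $\varepsilon_{\mathcal I}<\infty$. With $\Delta=0$, Theorem 2 gives $\varepsilon_{\mathcal I}\gtrsim(2+nb\varepsilon_{\mathcal I}^2)^{-\beta/d}$. If $nb\varepsilon_{\mathcal I}^2\ge2$, rearranging gives the lower bound. Otherwise $\varepsilon_{\mathcal I}\gtrsim1$, which suffices since $nb\ge1$.

For the upper bound, use (3.2) with $\hat p_j=A_j^{(4)}$ and $L=\lceil(nb)^{1/(2\beta+d)}\rceil$. Then $D=0$ and
$$
\mathbb E\|\hat p_j-p_j\|^2\lesssim\sigma^2L^d+L^{-2\beta}\lesssim(nb)^{-2\beta/(2\beta+d)}.
$$
The pilot $\hat g_j$ does not depend on $L$, so (3.3) and Lemma 1 complete the proof. ∎

*Corollary 2.* We have $N\lesssim nb_n\rho_d^2=b_n^{-d}$. Theorem 2 gives $\varepsilon_{\mathcal I}+\Delta\log n\gtrsim\rho_d$, and $\varepsilon_{\mathcal I}=o(\rho_d)$. The upper bound is $\Delta\le\varepsilon_{\mathcal H}$. ∎

*Corollary 3.* The upper bound is Theorem 1. For the lower bound, take an estimator satisfying the two error constraints. We may assume that $\Delta\le\delta_n(b)$.

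We claim that $N\lesssim M_n$. If $M_n=nb\rho_d^2$, this follows from $\varepsilon_{\mathcal H}\le C_0\rho_d$. Otherwise $M_n=(n/\log^2n)^{d/(2\beta+d)}$, and
$$
n\Delta^2\le n\delta_n(b)^2=M_n,\qquad nb\varepsilon_{\mathcal I}^2\lesssim b\,n^{2/(2\beta+2)}\lesssim M_n .
$$
For $d\ge3$, the last inequality holds because $d/(2\beta+d)>2/(2\beta+2)$. For $d=2$, it follows from $b\le(\log n)^{-2}$. This proves the claim.

Theorem 2 now gives $\varepsilon_{\mathcal I}+\Delta\log n\gtrsim M_n^{-\beta/d}$. Since
$$
M_n^{-\beta/d}\ge n^{-\beta/(2\beta+d)}(\log n)^{2\beta/(2\beta+d)}
$$
and $d\ge2$, we have $\varepsilon_{\mathcal I}\le C_0\rho_1=o(M_n^{-\beta/d})$ uniformly in $b$. Hence $\Delta\gtrsim M_n^{-\beta/d}/\log n=\delta_n(b)$. ∎
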